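\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\YY}{\mathscr{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VC}{V_{\mathrm{C}}}
\newcommand{\VL}{V_{\mathrm{L}}}

\begin{document}
\title{Robust utility maximization with an observed intractable claim:
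when is correlation the worst dependence?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor in a Black--Scholes market holds an increasing, lower bounded claim on a non-traded asset. She observes this asset and knows its law, that of a diffusion $\dd Y=m(t,Y)\dd t+\dd B$ with $m_y$ bounded and continuous. Of its dependence on the market she knows only that it does not anticipate stock returns. Her utility is concave, finite at the lowest wealth level, and of sublinear power growth. We prove that if $m_y\ge0$, as for a lognormal asset, then her worst-case value equals that of a classical problem in which the two assets are perfectly correlated and short selling is prohibited. In particular, no lagged or nonlinear dependence is worse than instantaneous correlation. We construct portfolios that guarantee this value up to any given error. The condition is sharp: if $m_y<0$ somewhere, then for Inada utilities and small positions in smooth, strictly increasing claims, a lagged dependence is strictly worse than every correlation process. For lognormal assets we determine when observation has positive value. For exponential utility and smooth data, the indifference price solves a semilinear equation.
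\end{abstract}

\section{Introduction}

Expected utility models with a claim on a non-traded asset are a standard tool for valuing employee stock options and basis risk; see Henderson \cite{H02} and Musiela and Zariphopoulou \cite{MZ04}. In these models the traded and the non-traded assets are driven by two Brownian motions with a known correlation.

The dependence between two assets is, however, often less well understood than either asset alone. Hou and Xu \cite{HX16} call a claim \emph{intractable} when only its own distribution is known. Li, Xu and Zhou \cite{LXZ23} maximize the worst-case expected utility of an investor holding such a claim. They show that the worst claim is comonotonic with the investment payoff, and solve the resulting quantile problem. Chen and Xu \cite{CX26} treat an $\alpha$-robust criterion, and Guan, Liang and Ma \cite{GLM25} let the distribution of the claim be ambiguous too. In these four papers the investor learns nothing about the claim before maturity, which makes the problem static.

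One of the motivating examples in \cite{LXZ23} is an option on the employer's stock. An employee may be unable to trade that stock, but she sees its price every day and can react to it. In this paper we study this dynamic problem. The investor observes a one-dimensional diffusion $Y$ of known law and receives an increasing function of $Y_T$. Nature may couple $Y$ with a Black--Scholes market in any way that does not reveal future stock returns.

Our main result, Theorem \ref{main}, determines the value of this game when $Y$, normalized to have unit volatility, has a drift that is increasing in the state. This includes the lognormal case. Under the regularity and growth conditions of Assumption \ref{ass}, the value is that of a classical control problem: \emph{take the two assets to be perfectly correlated and forbid short selling}. Moreover, nature gains nothing by going beyond instantaneous correlations, and the order of the two players is immaterial. Theorem \ref{converse} gives the converse. If the drift is mean reverting anywhere, then for Inada utilities and small positions in smooth, strictly increasing claims, a delayed response of $Y$ to the market is strictly worse than every correlation process. Together, the two theorems identify the diffusions for which correlation uncertainty captures the whole cost of dependence uncertainty for increasing claims.

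Correlation uncertainty can be handled by dynamic programming; see Fouque, Pun and Wong \cite{FPW16} and, for exponential utility with an insurance risk, Deng and Pang \cite{DP26}. The usual verification argument breaks down for general dependence. Only the law of $Y$ is fixed, so in the joint filtration $Y$ may have a different drift, and it need not even be a semimartingale. Our investor therefore keeps track of a \emph{shadow wealth}, the wealth she would have under perfect correlation. She invests her actual wealth according to an auxiliary utility function indexed by the shadow wealth and by $Y$. The key step is that, on a suitable tree, these auxiliary utilities are ordered. This rests on a simple property of the long-only problem: a fall followed by a rise leaves the investor at least as rich as a rise followed by a fall to the same level.

Our couplings are the causal transport plans of Lassalle \cite{L18} and Acciaio, Backhoff-Veraguas and Zalashko \cite{ABZ20}, and correlation models are the bicausal ones. For suitable costs, the synchronous coupling of one-dimensional diffusions is known to be optimal among bicausal plans \cite{BT19,BKR22}. In discrete time, Backhoff, Beiglb\"ock, Lin and Zalashko \cite{BBLZ17} give conditions for its optimality among causal plans when the cost is additive over time. Recent work on causal transport in continuous time includes \cite{BBEZ26,JL26}. In these transport problems the cost is given, whereas here it is chosen by an opponent who observes both processes. Our upper bound uses the duality for constrained portfolios of Cvitani\'c and Karatzas \cite{CK92,CK93}. The main contribution is the matching lower bound, in which the auxiliary utilities play the role of Kantorovich potentials.

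Section \ref{secpf} sets up the model. Section \ref{seclo} states the main theorem and proves the upper bound. Section \ref{secsol} constructs the robust portfolios, proves the converse, and compares our value with that of \cite{LXZ23}. Section \ref{secexp} treats exponential utility, and Section \ref{secend} concludes.

\section{Problem Formulation}\label{secpf}

Fix $T>0$. Let $(W,B)$ be the coordinate process on the space of continuous paths $[0,T]\to\R^2$ starting at zero, and let $\{\G_t\}$ be its filtration. The words ``increasing'' and ``decreasing'' are used in the weak sense.

\subsection{Financial Market Model}

The market consists of a bond with zero interest rate and a stock with price dynamics $\dd S_t=\sigma S_t(\theta\dd t+\dd W_t)$, where $\sigma,\theta>0$ are constants. The pricing kernel is
\[\rho_t=\exp\big(-\theta W_t-\tfrac12\theta^2t\big),\qquad \rho=\rho_T.\]
The state of the non-traded asset is the pathwise solution of
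\begin{equation}\label{Y}
Y_t=\int_0^t m(s,Y_s)\dd s+B_t .
\end{equation}
Observing $Y$ is the same as observing $B$.

\begin{definition}
A \emph{scenario} is a probability measure under which $W$ is a $\{\G_t\}$-Brownian motion and $B$ has the law of a Brownian motion. It is a \emph{correlation scenario} if $B$ is also a $\{\G_t\}$-Brownian motion. The two sets of scenarios are denoted by $\mathscr P$ and $\mathscr P_{\mathrm C}$. The scenario under which $B=W$ is denoted by $\PP^\circ$.
\end{definition}

In a correlation scenario, $\dd\langle W,B\rangle_t=\kappa_t\dd t$ for a process $\kappa$ with values in $[-1,1]$. In a general scenario the increments of $B$ may also depend on past stock returns.

\subsection{Investment Problem}

A portfolio is a $\{\G_t\}$-progressively measurable process $\pi$, where $\pi_t/\sigma$ is the amount held in the stock. Given an endowment $x>0$, its wealth is
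\[X^\pi_t=x+\int_0^t\pi_s(\theta\dd s+\dd W_s).\]
We call $\pi$ \emph{$\PP$-admissible} if $\int_0^T\pi_t^2\dd t<\infty$ and $X^\pi\ge0$, $\PP$-a.s., and \emph{admissible} if it is $\PP$-admissible for every $\PP\in\mathscr P$. At time $T$ the investor receives the claim $g(Y_T)$, whose law is the same in all scenarios. Her problem is
\begin{equation}\label{robust}
V(x)=\sup_{\pi\text{ admissible}}\ \inf_{\PP\in\mathscr P}\ \E^{\PP}\big[u\big(X^\pi_T+g(Y_T)\big)\big].
\end{equation}
We compare it with
\[\VC(x)=\inf_{\PP\in\mathscr P_{\mathrm C}}\ \sup_{\pi\ \PP\text{-admissible}}\ \E^{\PP}\big[u\big(X^\pi_T+g(Y_T)\big)\big],\]
where nature must use a correlation scenario and must announce it. The following is assumed throughout.

\begin{assumption}\label{ass}
The functions $m$ and $m_y$ are continuous on $[0,T]\times\R$, and $m_y$ is bounded. The function $g:\R\to[0,\infty)$ is Borel. The utility $u:[0,\infty)\to\R$ is continuous, increasing and concave, with $u(0)=0$ and $u(w)\le C(1+w^\gamma)$ for some $C>0$ and $\gamma\in(0,1)$. Finally, $\E[u(g(Y_T))]<\infty$.
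\end{assumption}

\begin{remark}
A claim with a negative lower bound is covered by shifting $g$ and $u$. A diffusion $\dd P=b(P)\dd t+\eta(P)\dd B$ with smooth $\eta>0$ takes the form \eqref{Y} under the change of variable $Y=\int_{P_0}^{P}\dd p/\eta(p)$, with drift $b/\eta-\eta'/2$. This drift is constant for a geometric Brownian motion and strictly decreasing for a mean-reverting Ornstein--Uhlenbeck process.
\end{remark}

\section{Long-Only Formulation}\label{seclo}

Write $\E^\circ$ for the expectation under $\PP^\circ$ and consider the classical problem
\begin{equation}\label{long}
\VL(x)=\sup\Big\{\E^\circ\big[u\big(X^\pi_T+g(Y_T)\big)\big]:\ \pi\text{ is $\PP^\circ$-admissible and }\pi\ge0\Big\}.
\end{equation}

\begin{theorem}[Value of the robust problem]\label{main}
If $g$ is increasing and $m_y\ge0$, then
\[V(x)=\VC(x)=\VL(x)\qquad\text{for all }x>0.\]
In particular, the supremum and the infimum in \eqref{robust} can be interchanged.
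\end{theorem}

We prove here the upper bound, which needs neither monotonicity condition. Let $\mathscr B$ be the set of bounded processes $\beta\ge\theta$ that are progressively measurable in the filtration of $B$, and put
\[Z^\beta_t=\exp\Big(-\int_0^t\beta_s\dd B_s-\frac12\int_0^t\beta_s^2\dd s\Big).\]
Given independent Brownian motions $B$ and $B^\perp$, let $\PP^\beta\in\mathscr P_{\mathrm C}$ be the law of $(W,B)$, where
\begin{equation}\label{Pbeta}
\dd W_t=\kappa_t\dd B_t+\sqrt{1-\kappa_t^2}\dd B^\perp_t,\qquad \kappa_t=\theta/\beta_t .
\end{equation}
Since $\beta\kappa=\theta$, It\^o's formula shows that $Z^\beta X^\pi$ is a $\PP^\beta$-local martingale for every portfolio $\pi$.

We use the superhedging theorem under a short-selling prohibition (\cite{CK93}; \cite[Theorem 5.6.2]{KS98}). It states that if $\xi\ge0$ is bounded and $\E^\circ[Z^\beta_T\xi]\le x$ for all $\beta\in\mathscr B$, then $X^\pi_T\ge\xi$, $\PP^\circ$-a.s., for some $\PP^\circ$-admissible $\pi\ge0$. (The references also allow unbounded $\beta$, which changes nothing by truncation and Fatou's lemma.)

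\begin{proposition}\label{upper}
We have $V(x)\le\VC(x)\le\VL(x)<\infty$.
\end{proposition}

\begin{proof}
The first inequality is clear. Write $U(w)=u(w+g(Y_T))$ and
\[\widetilde U(z)=\sup_{w\ge0}\,[U(w)-zw],\qquad \widetilde U_n(z)=\max_{0\le w\le n}[U(w)-zw].\]
Because $u$ is subadditive, $0\le\widetilde U(z)\le u(g(Y_T))+C'(1+z^{-\gamma/(1-\gamma)})$. Hence $\widetilde U(\ep\rho)$ is integrable for every $\ep>0$, and $\VL(x)\le\E^\circ[\widetilde U(\rho)]+x<\infty$.

The cone $\mathscr D=\{\lambda Z^\beta_T:\lambda>0,\ \beta\in\mathscr B\}$ is closed under addition, since the coefficient $\beta$ of a sum is a weighted average of the two coefficients. Apply Sion's minimax theorem to
\[(\xi,Z)\mapsto\E^\circ[U(\xi)+Z(x-\xi)]\]
on the product of the weakly compact set $\{0\le\xi\le n\}\subset L^2$ and $\mathscr D$. The infimum over $Z$ is $\E^\circ[U(\xi)]$ if $\xi$ satisfies the superhedging condition, and $-\infty$ otherwise. So there is $Z_n\in\mathscr D$ with
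\[\E^\circ[\widetilde U_n(Z_n)+xZ_n]\le\VL(x)+\ep .\]
By concavity, $(\widetilde U-\widetilde U_n)(z)=\sup_{w\ge n}[U(w)-U(n)-z(w-n)]$. This is decreasing in $z$ and tends to zero as $n\to\infty$. As $\widetilde U_n$ is decreasing too, $Z=Z_n+\ep\rho\in\mathscr D$ satisfies
\[\E^\circ[\widetilde U(Z)+xZ]\le\VL(x)+\ep(1+x)+\E^\circ[(\widetilde U-\widetilde U_n)(\ep\rho)].\]
Write $Z=\lambda Z^\beta_T$. For a $\PP^\beta$-admissible $\pi$, the process $Z^\beta X^\pi$ is a $\PP^\beta$-supermartingale, so
\[\E^{\PP^\beta}[U(X^\pi_T)]\le\E^{\PP^\beta}[\widetilde U(Z)]+\lambda x=\E^\circ[\widetilde U(Z)+xZ].\]
The equality holds because $Z$ and $Y_T$ are functionals of $B$. Let $n\to\infty$ by dominated convergence, and then let $\ep\to0$.
\end{proof}

\section{Solution}\label{secsol}

It remains to show that the investor can secure $\VL(x)$, up to any error, in all scenarios at once. We first do this without error in a discrete game.

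\subsection{A discrete game}\label{secdisc}

Fix $a\in(0,1)$ and put $r^+=1-a$ and $r^-=1+a$. A \emph{bet} at wealth $w$ is a pair $\xi^-,\xi^+\ge0$ with
\[\tfrac12r^-\xi^-+\tfrac12r^+\xi^+=w.\]
It is \emph{long} if $\xi^-\le\xi^+$, in which case $\xi^-\le w\le\xi^+$.

Let $\CC$ be the class of bounded, continuous, strictly increasing and strictly concave functions $f$ on $[0,\infty)$ with $f'(0+)=\infty$. Write $\partial f$ for the superdifferential, and $I_f(z)$ for the maximizer of $f(w)-zw$, $z>0$. The function $I_f$ is continuous and decreasing, and maps $(0,\infty)$ onto itself. We write $f\succeq\tilde f$ if $f-\tilde f$ is increasing, which is equivalent to $I_f\ge I_{\tilde f}$. Define
\[Mf(w)=\max\big\{\tfrac12f(\xi^-)+\tfrac12f(\xi^+):\ (\xi^-,\xi^+)\text{ is a bet at }w\big\}.\]
Then $Mf\in\CC$. Maximizing $Mf(w)-zw$ separately in $\xi^-$ and $\xi^+$ gives
\begin{equation}\label{demand}
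I_{Mf}(z)=\tfrac12r^-I_f(r^-z)+\tfrac12r^+I_f(r^+z),
\end{equation}
and the optimal bet at $w=I_{Mf}(z)$ is $\xi^\pm=I_f(r^\pm z)$. By \eqref{demand}, \emph{the operator $M$ preserves the order $\succeq$}.

The non-traded asset moves on a tree. There are finite sets $\YY_0=\{0\},\YY_1,\dots,\YY_N\subset\R$, and each $y\in\YY_k$, $k<N$, has two successors $y^-<y^+$ in $\YY_{k+1}$. We assume that branches may meet but do not cross:
\begin{equation}\label{nocross}
y<\tilde y\quad\Longrightarrow\quad y^+\le\tilde y^-\qquad(y,\tilde y\in\YY_k).
\end{equation}
The terminal rewards $U(\cdot,y)\in\CC$, $y\in\YY_N$, are differentiable on $(0,\infty)$ and satisfy
\begin{equation}\label{submod}
y<\tilde y\quad\Longrightarrow\quad U(\cdot,y)\succeq U(\cdot,\tilde y).
\end{equation}
The discrete version of \eqref{long} has the value functions $L_N=U$ and
\begin{equation}\label{DP}
L_k(x,y)=\max\big\{\tfrac12L_{k+1}(\xi^-,y^-)+\tfrac12L_{k+1}(\xi^+,y^+):\ (\xi^-,\xi^+)\text{ is a long bet at }x\big\}.
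\end{equation}

\begin{lemma}\label{onestep}
Each $L_k(\cdot,y)$ belongs to $\CC$ and is differentiable on $(0,\infty)$. For $k<N$ and $x>0$, the components of the maximizer $(x^-,x^+)$ in \eqref{DP} are positive and increasing in $x$. With $z=\partial_xL_k(x,y)$ and $z^\pm=\partial_xL_{k+1}(x^\pm,y^\pm)$,
\begin{equation}\label{KKT}
z^+\le r^+z,\qquad z^-\ge r^-z,\qquad\text{with equalities if }x^-<x^+.
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction. For $z>0$, define $b^\pm(z)$ and $b^0(z)$ by
\[\partial_xL_{k+1}(b^\pm,y^\pm)=r^\pm z,\qquad \tfrac12\partial_xL_{k+1}(b^0,y^-)+\tfrac12\partial_xL_{k+1}(b^0,y^+)=z.\]
These are decreasing bijections of $(0,\infty)$, and $b^0$ lies between $b^-$ and $b^+$. On $\{0\le\xi^-\le\xi^+\}$, the Lagrangian $\frac12\sum_\pm[L_{k+1}(\xi^\pm,y^\pm)-zr^\pm\xi^\pm]$ is maximized at $(b^-,b^+)$ if $b^-\le b^+$, and at $(b^0,b^0)$ otherwise. In both cases the maximizer is
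\[x^-=\min\{b^-,b^0\},\qquad x^+=\max\{b^+,b^0\}.\]
Hence $x^-$, $x^+$ and $x=\frac12r^-x^-+\frac12r^+x^+$ are decreasing bijections of $(0,\infty)$ as functions of $z$. The pair $(x^-,x^+)$ solves \eqref{DP} at $x$, and $z$ is a supergradient of $L_k(\cdot,y)$ there. As $z$ is continuous in $x$, it is the derivative. Boundedness is clear, and continuity at zero follows from $x^\pm\le2x/r^\pm$. The formulas for $x^\pm$ give \eqref{KKT}.
\end{proof}

A \emph{state} at date $k$ is a pair $s=(x,y)\in(0,\infty)\times\YY_k$. It has marginal value $z=\partial_xL_k(x,y)$ and, if $k<N$, successors $s^\pm=(x^\pm,y^\pm)$. For two states at the same date, write $s\trianglerighteq\tilde s$ if
\[y=\tilde y\text{ and }x\ge\tilde x,\qquad\text{or}\qquad y<\tilde y\text{ and }\big(x\ge\tilde x\ \text{ or }\ r^+z\le r^-\tilde z\big).\]
We do not need this relation to be transitive.

\begin{lemma}[Order of successors]\label{order}
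Let $s$ and $\tilde s$ be states at a date $k<N$.
\begin{enumerate}
\item[(1)] $s^-\trianglerighteq s^+$.
\item[(2)] If $s\trianglerighteq\tilde s$ and $y=\tilde y$, then $s^-\trianglerighteq\tilde s^-$ and $s^+\trianglerighteq\tilde s^+$.
\item[(3)] If $s\trianglerighteq\tilde s$ and $y<\tilde y$, then $s^+\trianglerighteq\tilde s^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $y^-<y^+$. By \eqref{KKT}, either $x^-=x^+$ or $r^+z^-=r^-z^+$.

(2) This is the monotonicity of $x^\pm$ in $x$.

(3) By \eqref{nocross}, $y^+\le\tilde y^-$. If $x\ge\tilde x$, then $x^+\ge x\ge\tilde x\ge\tilde x^-$ because the bets are long, and we are done. Otherwise $r^+z\le r^-\tilde z$, and \eqref{KKT} gives
\[z^+\le r^+z\le r^-\tilde z\le\tilde z^-.\]
If $y^+=\tilde y^-$, this implies $x^+\ge\tilde x^-$ by strict concavity. If $y^+<\tilde y^-$, it implies $r^+z^+\le r^-\tilde z^-$ because $r^+<r^-$.
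\end{proof}

We now attach to each state $s$ an auxiliary utility $v_s\in\CC$. At date $N$ let $v_s=U(\cdot,y)$. At earlier dates let
\begin{equation}\label{aux}
\varphi_s=\min\big\{v_{s^-}-v_{s^-}(x^-),\ v_{s^+}-v_{s^+}(x^-)\big\},\qquad v_s=M\varphi_s .
\end{equation}

\begin{lemma}[Auxiliary utilities]\label{potential}
At every date, $z\in\partial v_s(x)$, and $s\trianglerighteq\tilde s$ implies $v_s\succeq v_{\tilde s}$. At every date $k<N$,
\begin{gather}
v_{s^\pm}(w)-v_{s^\pm}(x^\pm)\ge\varphi_s(w)-\varphi_s(x^\pm)\quad\text{for all }w\ge0,\label{touch}\\
v_s(x)=\tfrac12\varphi_s(x^-)+\tfrac12\varphi_s(x^+).\label{onpath}
\end{gather}
\end{lemma}

\begin{proof}
At date $N$ the assertions follow from the definitions and \eqref{submod}. Suppose that they hold at date $k+1$, and let $s$ be a state at date $k$. Lemma \ref{order}(1) gives $v_{s^-}\succeq v_{s^+}$. So the minimum in \eqref{aux} is attained by the first function on $[0,x^-]$ and by the second on $[x^-,\infty)$. Since $x^+\ge x^-$, this proves \eqref{touch}. It also shows that
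\begin{equation}\label{sandwich}
v_{s^-}\succeq\varphi_s\succeq v_{s^+}.
\end{equation}

By \eqref{touch} and the induction hypothesis, $z^\pm\in\partial\varphi_s(x^\pm)$. If $x^-<x^+$, then $z^\pm=r^\pm z$. If $x^-=x^+$, then the superdifferential at this point contains $[z^+,z^-]$, which contains both $r^\pm z$ by \eqref{KKT}. In either case $I_{\varphi_s}(r^\pm z)=x^\pm$. Now \eqref{demand} gives $z\in\partial v_s(x)$ and shows that $(x^-,x^+)$ is the optimal bet for $M\varphi_s(x)$, which is \eqref{onpath}.

Let $s\trianglerighteq\tilde s$. Since $M$ preserves order, it suffices to prove $\varphi_s\succeq\varphi_{\tilde s}$. If $y<\tilde y$, then \eqref{sandwich} and Lemma \ref{order}(3) give
\[\varphi_s\succeq v_{s^+}\succeq v_{\tilde s^-}\succeq\varphi_{\tilde s}.\]
If $y=\tilde y$, then $x^-\ge\tilde x^-$ and $v_{s^\pm}\succeq v_{\tilde s^\pm}$ by Lemma \ref{order}(2). Up to constants, $\varphi_s-\varphi_{\tilde s}$ equals $v_{s^-}-v_{\tilde s^-}$ on $[0,\tilde x^-]$, $v_{s^-}-v_{\tilde s^+}$ on $[\tilde x^-,x^-]$, and $v_{s^+}-v_{\tilde s^+}$ on $[x^-,\infty)$. All three are increasing; for the second, use $v_{s^-}\succeq v_{s^+}\succeq v_{\tilde s^+}$.
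\end{proof}

In the discrete game, signs $\delta_1,\dots,\delta_N$ move the non-traded asset and signs $e_1,\dots,e_N$ settle the bets. Their joint law is arbitrary, subject to
\begin{equation}\label{causal}
\begin{gathered}
\delta_1,\dots,\delta_N\text{ are independent and fair},\\
\text{each }e_{k+1}\text{ is fair and independent of }(\delta_1,\dots,\delta_k,e_1,\dots,e_k).
\end{gathered}
\end{equation}
Define the \emph{shadow states} $s_k=(x_k,y_k)$ by $s_0=(x,0)$ and $s_{k+1}=s_k^{\delta_{k+1}}$. The investor starts with actual wealth $w_0=x$. At date $k$ she takes the bet $(\xi_k^-,\xi_k^+)$ that attains $M\varphi_{s_k}(w_k)$, and her wealth becomes $w_{k+1}=\xi_k^{e_{k+1}}$.

\begin{proposition}\label{discrete}
Under every law satisfying \eqref{causal}, $\E[U(w_N,y_N)]\ge L_0(x,0)$.
\end{proposition}

\begin{proof}
Let $G_k=v_{s_k}(w_k)-v_{s_k}(x_k)$. By \eqref{touch},
\[G_{k+1}\ge\varphi_{s_k}(w_{k+1})-\varphi_{s_k}(x_{k+1}).\]
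We take the expectations of the two terms by conditioning on different information. Given all signs up to date $k$, the sign $e_{k+1}$ is fair, so $\E[\varphi_{s_k}(w_{k+1})]=\E[v_{s_k}(w_k)]$. Given $\delta_1,\dots,\delta_k$ alone, which determine $s_k$, the sign $\delta_{k+1}$ is fair, so $\E[\varphi_{s_k}(x_{k+1})]=\E[v_{s_k}(x_k)]$ by \eqref{onpath}. Thus $\E[G_{k+1}]\ge\E[G_k]$. As $G_0=0$, we obtain
\[\E[U(w_N,y_N)]\ge\E[U(x_N,y_N)]=L_0(x,0).\qedhere\]
\end{proof}

\subsection{Robust portfolios}

We now embed the discrete game in continuous time. The investor starts trading after a short delay, so that with high probability she has seen the signs she needs before placing each bet.

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{upper}, we only need $V(x)\ge\VL(x)$.

\emph{Step 1: regularization.} Replace $u$ by $u\wedge n$ and $g$ by $y\mapsto n\int_{y-1/n}^y(g\wedge n)$. This can only lower $V$. Since $Y_T$ has a density, the corresponding long-only values increase to $\VL(x)$ by monotone convergence. So we may assume that $u$ and $g$ are bounded and uniformly continuous. The reward $u(w+g(y))$ is then the uniform limit, as $c\downarrow0$, of
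\[U(w,y)=\frac1c\int_0^cu\big(w+g(y)+t\big)\dd t+c\big(1-e^{-\sqrt w}\big).\]
It therefore suffices to prove the inequality with such a reward $U$ in both problems. This $U$ is nonnegative and bounded, and has a bounded continuous modulus of continuity $\omega$ in $y$, uniform in $w$. Each $U(\cdot,y)$ is a differentiable member of $\CC$, and \eqref{submod} holds because $g$ is increasing and $u$ is concave.

Fix $\ep>0$. We can choose $0=t_0<\dots<t_n=T'<T$ and bounded continuous functions $f_i\ge0$ such that the portfolio $\sum_{i<n}f_i(B_{t_0},\dots,B_{t_i})\one_{(t_i,t_{i+1}]}$ has a wealth process $\bar X$, possibly not nonnegative, with
\begin{equation}\label{simple}
\E^\circ\big[U(\bar X_{T'},Y_{T'});\ \min\bar X>0\big]\ge\VL(x)-\ep,\qquad \E\big[\omega(|Y_T-Y_{T'}|)\big]\le\ep.
\end{equation}
Indeed, multiply a nearly optimal long portfolio by a constant slightly below one, so that its wealth stays away from zero. Take $T'$ close to $T$, and approximate the portfolio in probability in $L^2[0,T']$ by portfolios of the above form. The wealth processes then converge uniformly in probability.

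\emph{Step 2: the tree.} For large $N$, let $h=\sqrt{T'/N}$, $a=\tanh(\theta h)$ and $\ell=\lceil h^{-3/2}\rceil$. Put
\[\Phi_k(y)=y+2h\Big\lfloor\frac{\ell h^2\,m(kh^2,y)}{2h}\Big\rfloor\quad\text{if $\ell$ divides $k$},\qquad \Phi_k(y)=y\quad\text{otherwise}.\]
The successors of $y\in\YY_k$ are $y^\pm=\Phi_k(y\pm h)$, and $\YY_{k+1}$ is the set of these successors. Because $m_y\ge0$, each $\Phi_k$ is strictly increasing. Since $\YY_k\subset h(k+2\mathbb Z)$, condition \eqref{nocross} holds.

Fix a scenario and extend $(W,B)$ beyond $T$ by independent Brownian increments. Let $\sigma_0=0$, let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $|B-B_{\sigma_k}|=h$, and let $\delta_{k+1}$ be the sign of this increment. These signs are independent and fair, and they define a path $(y_k)$ in the tree. The durations $\sigma_{k+1}-\sigma_k$ are independent with mean $h^2$ and variance $O(h^4)$. By Kolmogorov's inequality, $\max_{k\le N}|\sigma_k-kh^2|\to0$ in probability, and hence $\max_{k\le N}|B_{\sigma_k}-B_{kh^2}|\to0$ in probability.

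The sequence $(y_k)$ is an Euler scheme for \eqref{Y} with input $(B_{\sigma_k})$. Its mesh is $\ell h^2\to0$, and its total rounding error is at most $2h(N/\ell+1)\to0$. Gronwall's inequality gives
\begin{equation}\label{euler}
y_N\to Y_{T'}\quad\text{in probability}.
\end{equation}
These limits involve only $B$, so they are uniform over scenarios.

Let $L_0^N$ be the value \eqref{DP} on this tree. For $p\ge0$, the pair $\xi^\pm=w+ph(\pm1+a)$ is a long bet at $w$ whenever $w\ge ph$. With $k_i=\lfloor t_i/h^2\rfloor$, use $p=f_i(B_{\sigma_{k_0}},\dots,B_{\sigma_{k_i}})$ at the dates $k_i\le k<k_{i+1}$. Settle the bets by the signs $\delta_{k+1}$, and stop betting once wealth falls below $h\max_i\|f_i\|_\infty$. This strategy is feasible for the problem solved by \eqref{DP}. Since $ha=\theta h^2+O(h^4)$, its terminal wealth converges to $\bar X_{T'}$ in $\PP^\circ$-probability on $\{\min\bar X>0\}$. By \eqref{simple}, \eqref{euler} and Fatou's lemma,
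\begin{equation}\label{liminf}
\liminf_{N\to\infty}L_0^N(x,0)\ge\VL(x)-\ep.
\end{equation}

\emph{Step 3: the portfolio.} Let $\tau_0=(T-T')/2$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|W-W_{\tau_k}|=h$. Put
\[A_k=\{\sigma_i\le\tau_i\text{ for all }i\le k\}\in\G_{\tau_k}.\]
On $A_k$, let $e_{k+1}$ be the sign of $W_{\tau_{k+1}}-W_{\tau_k}$. Off $A_k$, let it be an independent fair coin, which is used only in the analysis. On $A_k$, all signs up to date $k$ are known at time $\tau_k$, and $W$ is a $\{\G_t\}$-Brownian motion. So \eqref{causal} holds, and Proposition \ref{discrete} applies to the resulting $w_k$ and $\xi_k^\pm$.

The function
\[F_k(b)=\xi_k^-+(\xi_k^+-\xi_k^-)\frac{e^{2\theta b}-e^{-2\theta h}}{e^{2\theta h}-e^{-2\theta h}},\qquad |b|\le h,\]
is nonnegative and satisfies $\frac12F_k''=\theta F_k'$ and $F_k(\pm h)=\xi_k^\pm$. Also $F_k(0)=w_k$, because $1/(1+e^{2\theta h})=r^+/2$. Define
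\begin{equation}\label{portfolio}
\pi^N_t=\sum_{k<N}\one_{A_k}\one_{\{\tau_k<t\le\tau_{k+1}\}}F_k'(W_t-W_{\tau_k}),\qquad t\le T.
\end{equation}
This is a bounded, progressively measurable functional of $(W,B)$ that does not depend on the scenario. By It\^o's formula, its wealth equals $F_k(W_t-W_{\tau_k})$ on $A_k\cap\{\tau_k\le t\le\tau_{k+1}\}$, and is constant once trading has stopped. Hence $\pi^N$ is admissible, and $X^{\pi^N}_T=w_N$ on $A=A_{N-1}\cap\{\tau_N\le T\}$.

The event $A$ contains the intersection of
\[\Big\{\max_{k\le N}|\sigma_k-kh^2|<\tau_0/2\Big\}\quad\text{and}\quad\Big\{\max_{k\le N}|\tau_k-\tau_0-kh^2|<\tau_0/2\Big\}.\]
Each of these depends on only one of the two Brownian motions and has probability tending to one. So $\PP(A)\to1$ uniformly over scenarios. By Proposition \ref{discrete},
\[\E^\PP\big[U(X^{\pi^N}_T,Y_T)\big]\ge L_0^N(x,0)-\E\big[\omega(|Y_T-y_N|)\big]-\|U\|_\infty\PP(A^c).\]
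Together with \eqref{simple}--\eqref{liminf}, this gives
\[\liminf_{N\to\infty}\ \inf_{\PP\in\mathscr P}\E^\PP\big[U(X^{\pi^N}_T,Y_T)\big]\ge\VL(x)-2\ep.\]
As $\ep$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Necessity of the condition on the drift}

Under mean reversion, late shocks matter more for the claim than early ones. Nature can exploit this by holding back market shocks and passing them to $Y$ later.

\begin{theorem}[Lagged dependence]\label{converse}
Suppose that $m_y<0$ at some point. Let $u$ be strictly concave and differentiable on $(0,\infty)$ with $u'(0+)=\infty$. Let $g$ be bounded, with a bounded, continuous and strictly positive derivative. Fix $x>0$. Then, for all sufficiently small $\ep>0$, the claim $\ep g(Y_T)$ satisfies $V(x)<\VC(x)$.
\end{theorem}

\begin{proof}
Let $\xi^*>0$ be the optimal payoff without the claim, so that $u'(\xi^*)=\lambda\rho$ and $\E[\rho\xi^*]=x$. It exists by the growth condition. Its replicating portfolio depends only on $W$ and is thus admissible. Put $\Pi(\PP)=\E^\PP[\rho g(Y_T)]$. In every scenario $\E^\PP[\rho X^\pi_T]\le x$, so concavity gives
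\begin{align*}
\E^\PP[u(X^\pi_T+\ep g(Y_T))]&\le\E[u(\xi^*)]+\ep\lambda\Pi(\PP),\\
\E^\PP[u(\xi^*+\ep g(Y_T))]&\ge\E[u(\xi^*)]+\ep\lambda\Pi(\PP)-\ep\|g\|_\infty\E\big[u'(\xi^*)-u'(\xi^*+\ep\|g\|_\infty)\big].
\end{align*}
The last expectation does not depend on $\PP$ and tends to zero with $\ep$. It is therefore enough to find a scenario $\PP$ with
\begin{equation}\label{gap}
\Pi(\PP)<\inf_{\PP'\in\mathscr P_{\mathrm C}}\Pi(\PP').
\end{equation}
In a correlation scenario, $Y$ has drift $m-\theta\kappa\ge m-\theta$ under the measure $\QQ$ with density $\rho$. By the comparison theorem, the infimum in \eqref{gap} is $\Pi(\PP^\circ)$.

Choose $t_0\in(0,T)$ such that $m_y(t_0,\cdot)$ is negative somewhere. Since $Y_{t_0}$ has full support, $A=\{m_y(t_0,Y_{t_0})<0\}$ has positive probability. For small $c,d>0$, let
\[\phi=1-c\ \text{ on }(t_0,t_0+d],\qquad \phi=\sqrt{2-(1-c)^2}\ \text{ on }(t_0+d,t_0+2d],\]
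and $\phi=1$ elsewhere. The clock $\chi(t)=\int_0^t\phi^2$ satisfies $\chi(t)\le t$. Set $B=W$ up to time $t_0$, and also afterwards off $A$. On $A$ set $B_t=\int_0^t\phi(s)^{-1}\dd W_{\chi(s)}$. Then $B$ has the Wiener law and is adapted to the filtration of $W$. This defines a scenario $\PP_c$, with $\PP_0=\PP^\circ$. Under the corresponding $\QQ$, the process $Y$ has, in its own filtration, drift $m-\theta-\theta(\phi-1)\one_A$.

Let $Y^0$ be the diffusion with drift $m-\theta$, let $A^0=\{m_y(t_0,Y^0_{t_0})<0\}$, and put $H(s)=\exp\int_s^Tm_y(t,Y^0_t)\dd t$. Differentiating the equation for $Y$ pathwise in $c$ gives
\[\frac{\dd}{\dd c}\Pi(\PP_c)\Big|_{c=0}=\theta\,\E\Big[\one_{A^0}\,g'(Y^0_T)\int_{t_0}^{t_0+d}\big(H(s)-H(s+d)\big)\dd s\Big].\]
By bounded convergence, the right side divided by $d^2$ tends, as $d\to0$, to
\[\theta\,\E\big[\one_{A^0}\,g'(Y^0_T)H(t_0)\,m_y(t_0,Y^0_{t_0})\big]<0.\]
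Taking first $d$ and then $c$ small yields \eqref{gap}.
\end{proof}

\subsection{The value of observing the claim}

Let $m=0$, which covers claims on a lognormal asset, and let $g$ be increasing. Denote by $V_0(x)$ the value in the model of \cite{LXZ23}, where the claim is unobserved and all joint laws are allowed. Since $\rho$ is a decreasing function of $W_T$, the quantile formulation in \cite[Section 3]{LXZ23} reads
\begin{equation}\label{static}
V_0(x)=\sup\big\{\E[u(f(W_T)+g(W_T))]:\ f\ge0\text{ increasing},\ \E[\rho f(W_T)]\le x\big\}.
\end{equation}
Increasing payoffs are replicated by long portfolios, so $V_0\le\VL=V$. Passing to the dynamic model thus replaces the monotonicity of the payoff by the weaker constraint $\pi\ge0$. The next result shows that this helps exactly when the monotonicity constraint binds.

\begin{theorem}\label{observe}
Let $m=0$, let $g$ be increasing, and let $u$ be strictly concave and differentiable on $(0,\infty)$. Let $I(z)$ be the maximizer of $u(w)-zw$ over $w\ge0$, and let
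\[\xi^\circ=\big(I(\lambda\rho)-g(W_T)\big)^+,\qquad\text{where }\lambda>0\text{ is such that }\E[\rho\xi^\circ]=x.\]
Then $V(x)=V_0(x)$ if and only if $\xi^\circ$ is a.s.\ an increasing function of $W_T$.
\end{theorem}

\begin{proof}
We work under $\PP^\circ$. The payoff $\xi^\circ$ is the unique optimal one when short selling is allowed. This proves sufficiency.

For necessity, note that \eqref{static} has a maximizer $f$, and that it exhausts the budget. Existence follows from Helly's theorem and Fatou's lemma; the utilities are uniformly integrable because, by H\"older's inequality, the budget bounds $\E[f(W_T)^{\gamma'}]$ for $\gamma<\gamma'<1$. The maximizer is not the constant $x$. Indeed, $u'(x+g)$ is positive and bounded, while $\E[\rho\mid W_T<-n]\to\infty$. So selling a small amount of $\one_{\{W_T<-n\}}$ and keeping the proceeds in the bond improves on the constant when $n$ is large.

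Write $\xi=f(W_T)$. For $0<t<T$, its replicating wealth is $f_t(W_t)$, where $f_t$ is smooth with $f_t>0$ and $f_t'>0$. Put $\zeta=u'(\xi+g(W_T))$. With the convention $0\cdot\infty=0$, the product $\zeta\xi\le u(\xi+g(W_T))$ is integrable.

Suppose that $V(x)=V_0(x)$. By Theorem \ref{main}, $\xi$ is optimal for \eqref{long}. Let $\psi\in C^1_c(\R)$ satisfy $\E[\rho\psi(W_t)]=0$. For small $|\ep|$, the function $f_t+\ep\psi$ is positive and increasing. So the payoff $\xi\,(1+\ep\psi(W_t)/f_t(W_t))$ is attainable by a long portfolio. Differentiating at $\ep=0$ gives $\E[\zeta\xi\,\psi(W_t)/f_t(W_t)]=0$ for all such $\psi$. Hence
\[\E[\zeta\xi\mid\G_t]=\lambda'\rho_tf_t(W_t)=\lambda'\,\E[\rho\xi\mid\G_t]\]
for a constant $\lambda'$. Taking expectations shows that $\lambda'=\E[\zeta\xi]/x$ does not depend on $t$.

The investor may also move a small fraction of her wealth into the bond at time $t$, on any event in $\G_t$. By monotone convergence, optimality gives $f_t(W_t)\E[\zeta\mid\G_t]\le\E[\zeta\xi\mid\G_t]$, that is, $\E[\zeta\mid\G_t]\le\lambda'\rho_t$. Letting $t\uparrow T$, we obtain $\zeta\le\lambda'\rho$, with equality on $\{\xi>0\}$. These are the optimality conditions when short selling is allowed, so $\xi=\xi^\circ$.
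\end{proof}

For example, take $u(w)=w^\gamma$ and the call option $g(y)=(e^{\eta y}-K)^+$, with $K>0$ and volatility $\eta>\theta/(1-\gamma)$. Then $\xi^\circ$ is positive for low values of $W_T$ and zero for high values. Hence $V(x)>V_0(x)$ for all $x>0$.

\section{A Special Case of Exponential Utility}\label{secexp}

Let $u(w)=-e^{-\alpha w}$ with $\alpha>0$. As is usual for this utility, we now allow any portfolio whose wealth is bounded below by a constant, the same in all scenarios. Denote the resulting value of \eqref{robust} by $V_{\exp}(x)$.

\begin{theorem}\label{exp}
Let $g$ be increasing and $m_y\ge0$, where $g$ and $m$ are bounded and have bounded continuous derivatives up to order three. The equation
\begin{equation}\label{pde}
p_t+\tfrac12p_{yy}+(m-\theta)p_y-\tfrac\alpha2\big((p_y-\theta/\alpha)^+\big)^2=0,\qquad p(T,\cdot)=g,
\end{equation}
has a bounded classical solution with bounded $p_y$, and
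\begin{equation}\label{expvalue}
V_{\exp}(x)=-\exp\big(-\alpha(x+p(0,0))-\tfrac12\theta^2T\big).
\end{equation}
So the robust indifference price of the claim is $p(0,0)$. In the scenario \eqref{Pbeta} with correlation
\[\kappa_t=\frac{\theta}{\max\{\theta,\ \alpha p_y(t,Y_t)\}},\]
no portfolio with wealth bounded below achieves more than $V_{\exp}(x)$.
\end{theorem}

\begin{proof}
Consider minimizing $\E[g(Y_T)+\int_t^T(\beta_s^2-\theta^2)/(2\alpha)\dd s]$ over controls $\beta$ with values in $[\theta,K]$, where $Y$ has drift $m-\beta$ and unit volatility. This problem is uniformly parabolic, with bounded smooth data and a compact control set. Its value $p$ is therefore a bounded classical solution of its Bellman equation \cite[Theorem IV.4.2]{FS06}. Comparing two starting points under the same control gives $|p_y|\le\|g'\|_\infty e^{T\|m_y\|_\infty}$, whatever $K$ is. For large $K$ the minimizing control is thus $\beta=\max\{\theta,\alpha p_y\}$, and the Bellman equation is \eqref{pde}.

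Let $\beta_t=\max\{\theta,\alpha p_y(t,Y_t)\}$ and $\pi_t=(\theta/\alpha-p_y(t,Y_t))^+$, so that $\beta=\alpha(\pi+p_y)$. We have $\kappa=1$ wherever $\pi>0$. So under both $\PP^\circ$ and $\PP^\beta$, It\^o's formula gives
\[\alpha\dd\big(X^\pi_t+p(t,Y_t)\big)=\beta_t\dd B_t+\tfrac12(\beta_t^2+\theta^2)\dd t.\]
If $v$ denotes the right side of \eqref{expvalue}, this says that
\[u\big(X^\pi_T+g(Y_T)\big)=vZ^\beta_T .\]

Under $\PP^\beta$, the marginal utility of this payoff is a positive multiple of $Z^\beta_T$. The process $Z^\beta X^\pi$ is a martingale because $\beta$ and $\pi$ are bounded, and $Z^\beta X^{\pi'}$ is a supermartingale whenever $X^{\pi'}$ is bounded below. By concavity, no such $\pi'$ has expected utility above $v$.

Under $\PP^\circ$, stop $\pi$ when its wealth reaches $-n$. Since $\sup_te^{-\alpha X^\pi_t}$ is integrable, the expected utilities of these long portfolios tend to $v$. Allowing wealth to fall to $-n$ amounts to raising the endowment to $x+n$ and multiplying the utility by $e^{\alpha n}$. Theorem \ref{main}, applied for each $n$ to the utility $1-e^{-\alpha w}$, therefore gives $V_{\exp}(x)\ge v$. Finally, $p=0$ when $g=0$, which identifies the indifference price.
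\end{proof}

Thus nature chooses perfect correlation only while the exposure $p_y$ of the claim is below the Merton exposure $\theta/\alpha$. Above that level it lowers the correlation just enough to make short selling unprofitable.

\section{Concluding Remarks}\label{secend}

For an increasing claim on an observed diffusion that is nowhere mean reverting, complete ignorance of its non-anticipative dependence on the market costs as much as perfect correlation combined with a ban on short selling. Robust indifference prices can then be computed from one classical control problem. Under mean reversion, a model with uncertain correlation can overstate the worst-case value.

Several questions remain open. The portfolios \eqref{portfolio} approach the value uniformly over scenarios, but we have not shown that the supremum in \eqref{robust} is attained. In the mean-reverting case we have shown a gap but have not computed the value. Non-monotone or path-dependent claims, and several non-traded assets, are not covered.

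\end{document}
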